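# Classifying the Analytic Regularizers Whose Subproblem Is Solved by a Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cubic regularization subproblem in $n$ variables reduces to a generalized eigenvalue problem of order $2n+2$. We determine which regularizers allow such a reduction and how large it has to be. Consider a regularizer on an infinite-dimensional space that is continuously differentiable, analytic away from the origin and superquadratic on finite-dimensional subspaces. Let $N(n)$ be the order needed, in exact arithmetic, on its worst $n$-dimensional subspace. We show that either $N(n)\ge 2^{n-1}$ for all large $n$, or the regularizer is locally a function of finitely many quadratic polynomials and $N(n)=\Theta(n^k)$, where the integer $k$ counts its multipliers. For $k=1$ we construct a block pencil, affine in the data, on all subspaces containing a fixed finite-dimensional one. Finally, we consider superquadratic polynomials of bounded degree and polynomial bit size. Under a circuit hardness hypothesis, they have pencils of quasi-polynomial order exactly when the optimal value of the subproblem with an added trust region can be approximated by circuits of quasi-polynomial size.

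**Key words:** Cubic Regularization, Generalized Eigenvalue Problem, Algebraic Degree, Dichotomy

## 1 Introduction

We study the regularized subproblem

$$\underset{s\in\mathbb R^n}{\text{minimize}}\;\; g^Ts+\tfrac12 s^THs+R(s), \tag{1}$$

where the regularizer $R$ is fixed and $g\in\mathbb R^n$, $H=H^T\in\mathbb R^{n\times n}$ are the data. For $R(s)=\frac\sigma3\|s\|_2^3$ this is the step computation of cubic regularization methods [20], [9]. Lieder [18] showed that a global minimizer can then be obtained from one eigenpair of a pencil of order $2n+2$, built from $H$, $g$ and identity blocks. Trust region subproblems have similar reductions [12], [1], and two quadratic constraints lead to pencils of order $O(n^2)$ [22].

These reductions have a common source. The problem involves only a few quadratic forms, so its optimality condition becomes a linear system once a few multipliers are known. The polynomial time algorithms of [5], [14], [7] also require few quadratic forms. It is natural to ask whether some other kind of regularizer could have an equally good reduction. Here we prove that, among analytic regularizers, none can. We recover the quadratic forms from the mere existence of a small pencil, and we show that the number of multipliers determines the growth of its order.

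Algebraic degrees and Galois groups are established tools for exact lower bounds [4]. Degree formulas are known for generic polynomial problems [21] and for distance problems [10]. These works compute the degree of a given problem, whereas we deduce the form of the problem from its degree. The closest structure theorems known to us concern polynomials. A polynomial of bounded degree can be expressed through boundedly many forms of high strength [2], and over an algebraically closed field such forms restrict to arbitrary forms on subspaces [17]. This suggests the qualitative part of our dichotomy for polynomial $R$, but we do not use these results. We use instead a classical idea of projective differential geometry: a linear relation among the second derivatives of a parametrization controls all higher derivatives, see [13].

Section 2 states the results. Section 3 identifies the least order of a pencil with a degree. Section 4 constructs quadratic forms from small pencils, and Section 5 goes in the opposite direction. Section 6 treats polynomial regularizers and Section 7 concludes.

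## 2 Eigenvalue Formulations

Let $V$ be a real vector space. We call $R:V\to\mathbb R$ *admissible* if, on every finite-dimensional subspace, it is continuously differentiable, is real analytic away from $0$, and satisfies $R(s)/\|s\|_2^2\to\infty$ as $\|s\|_2\to\infty$. Each subspace $L\subset V$ of dimension $n\ge2$, for example a discretization, gives a problem (1) after a choice of basis.

Let $A(g,H)$ and $B(g,H)$ be $N\times N$ matrices of real rational functions with $\det(A-tB)\not\equiv0$. Let $S_1,\dots,S_r$ be real rational maps of $(g,H,t)$ with values in $\mathbb R^n$.

**Algorithm A1** Minimization via a generalized eigenvalue problem

1. **Input:** $g\in\mathbb R^n$, $H=H^T\in\mathbb R^{n\times n}$.
2. **Compute:** The real eigenvalues $t$ of $A(g,H)-tB(g,H)$.
3. **Evaluate:** All candidates $S_j(g,H,t)$ that are defined.
4. **Output:** A candidate with least objective value.

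We speak of an *eigenvalue formulation of order $N$* if the output solves (1) globally for almost all $(g,H)$. Formulas that use an eigenvector, as in [18], are covered, because Gaussian elimination produces an eigenvector by one of finitely many rational maps. Let $N(R|_L)$ be the least order of a formulation on $L$, or $\infty$ if there is none, and set

$$N_R(n):=\sup_{\dim L=n}N(R|_L).$$

A *quadratic* is a polynomial of degree at most two. We say that $R$ is a *function of the quadratics* $q=(q_1,\dots,q_e)$ if their differentials are linearly independent somewhere, and $dR(s)$ lies in their span at every $s\ne0$ where they are independent. Near such a point, $R=F\circ q$ with $F$ analytic.

If $\dim V=\infty$, the quadratics can be put in *normal form* (Section 5.1). This means $q=(q_1,\dots,q_p,\ell_1,\dots,\ell_c)$, where the $\ell_j$ are independent linear forms and the $q_i$ are quadratic forms of which no nontrivial combination has finite rank. The *number of multipliers* $k$ is the generic rank of the Jacobian of

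$$y\mapsto(\partial_1F(y),\dots,\partial_pF(y)),\qquad y\in\mathbb R^{p+c}.$$

### 2.1 Main Results

**Theorem 2.1.** *Let $\dim V=\infty$ and let $R$ be admissible. Exactly one of the following holds.*

*(a) $N_R(n)\ge2^{n-1}$ for all sufficiently large $n$, where the value $\infty$ is allowed.*

*(b) $R$ is a function of finitely many quadratics, and its gradient is algebraic on every finite-dimensional subspace.*

*In case (b) we have $k\ge1$ and $N_R(n)=\Theta(n^k)$.*

By Proposition 3.3 below, the lower bounds also hold for algorithms that solve several eigenvalue problems in succession. In particular, order $o(n^2)$ forces $k=1$. In that case the block structure of [18] is available as well.

**Theorem 2.2.** *In case (b) with $k=1$ there is a finite-dimensional $L_1\subset V$ with the following property. On every finite-dimensional $L\supset L_1$, problem (1) has an eigenvalue formulation in which $B$ is constant and $A$ is affine in $(g,H)$. The pencil has a fixed number of blocks. Each block is a constant linear combination of identity matrices, $t$ times identity matrices, $H$, $g$, $g^T$, and the matrices and vectors representing the $q_i$ and $\ell_j$.*

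A product with this pencil therefore needs a bounded number of products with $H$. We give four examples.

* Every admissible algebraic function of a Euclidean norm has $k=1$, whether or not it is convex.
* The sum $q_1^{3/2}+\dots+q_k^{3/2}$ of positive definite forms in normal form needs order $\Theta(n^k)$.
* For two such forms, $R=\max_{\lambda\ge0}(\lambda q_1+\lambda^2q_2-\lambda^3)$ has $k=1$, since its multipliers $(\lambda,\lambda^2)$ lie on a curve.
* The regularizer $\sum_is_i^4$ on finitely supported sequences falls under (a), by Lemma 4.1.

Our last result compares eigenvalue formulations with arbitrary algorithms. It concerns the safeguarded problem

$$\text{minimize}\;\; g^Ts+\tfrac12s^THs+R(s)\quad\text{subject to}\quad\|s\|_2\le\Delta. \tag{2}$$

We use the following weak form of the non-uniform exponential time hypothesis.

**(E)** There is $\gamma>0$ such that, for all large $v$, every Boolean circuit computing the clique number of graphs on $v$ vertices has size at least $2^{v^\gamma}$.

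**Theorem 2.3.** *Let $R_n:\mathbb R^n\to\mathbb R$ be admissible polynomials of bounded degree, with integer coefficients of $n^{O(1)}$ bits. Consider the following statements.*

*(i) $R_n$ is a function of $(\log n)^{O(1)}$ quadratics.*

*(ii) Problem (1) has an eigenvalue formulation of order $2^{(\log n)^{O(1)}}$.*

*(iii) For rational $(g,H,\Delta^2)$ of $\beta$ bits, the optimal value of (2) can be computed within $2^{-\beta}$ by circuits of size $2^{(\log n)^{O(1)}}\beta^{O(1)}$.*

*Then (i) and (ii) are equivalent and imply (iii). Under (E), all three are equivalent.*

## 3 Correspondence Between Order and Degree

We use standard facts on degrees, see [11]. In particular, linear projections do not increase the degree, and a linear section of a variety has at most as many isolated points as its degree. "Generic" means outside a proper algebraic subset.

### 3.1 The Degree of a Regularizer

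Let $f$ be analytic on a connected open subset of $\mathbb R^n$. Let $\Gamma\subset\mathbb C^{2n}$ be the Zariski closure of the graph $\{(s,\nabla f(s))\}$. By the identity theorem, $\Gamma$ is irreducible and is determined by any germ of $f$. Set $D(f):=\deg\Gamma$ if $\dim\Gamma=n$, that is, if $\nabla f$ is algebraic. Otherwise set $D(f):=\infty$.

A generic projection to $\mathbb C^{n+1}$ is dominant if $\dim\Gamma>n$, and otherwise maps $\Gamma$ to a hypersurface of the same degree. Hence:

$$\begin{gathered}D(f)\le N\text{ if and only if any }n+1\text{ real affine functions of }(s,\nabla f(s))\\ \text{satisfy a nonzero polynomial relation of degree at most }N.\end{gathered} \tag{3}$$

We will also use the following *restriction rule*. Suppose analytic functions $z(x)$ satisfy $P(x,z(x))=0$ with $P\ne0$. Divide $P$ by the highest power of $x_i$ that divides it, and then set $x_i=0$. This gives a nonzero relation of no larger degree on the hyperplane $x_i=0$.

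We write $T_s$ for the third derivative at $s$, a symmetric trilinear form. For vectors $v_1,\dots,v_j$ we write $v(x)=\sum_ax_av_a$.

**Lemma 3.1.**

*(i) $D$ is unchanged by invertible affine substitutions, nonzero constant factors and the addition of quadratics.*

*(ii) $D$ does not increase when a germ is restricted to an affine subspace.*

*(iii) If $\nabla f_i\to\nabla f$ pointwise on an open set and $D(f_i)\le N$ for all $i$, then $D(f)\le N$.*

*(iv) For independent $v_1,\dots,v_j$, the cubic form $C(x)=T_s[v(x),v(x),v(x)]$ satisfies $D(C)\le D(f)$.*

*Proof.* The operations in (i) change $\Gamma$ by invertible affine maps.

For (ii), write $s=(x,x')$ with the subspace given by $x'=0$. Take $\dim x+1$ affine functions of $(x,\nabla_xf)$, append the coordinates $x'$, and apply (3) and the restriction rule.

For (iii), normalize the coefficient vectors of the relations in (3) and pass to a convergent subsequence.

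For (iv), subtract from $f(s+\varepsilon v(x))$ its Taylor polynomial of degree two, multiply by $6/\varepsilon^3$, and let $\varepsilon\to0$. ∎

The complex *solutions* for data $(g,H)$ are the points $(s,\eta)\in\Gamma$ with

$$g+Hs+\eta=0. \tag{4}$$

Since (4) determines $g$, the pairs of data and solutions form the irreducible variety $\mathcal I=\Gamma\times\{H=H^T\}$. If $D(f)<\infty$, it has the same dimension as the data space. The solutions for generic data then avoid any given proper closed subset of $\mathcal I$.

**Lemma 3.2.** *Let $D=D(f)<\infty$.*

*(i) Generic data have exactly $D$ solutions.*

*(ii) A given nonconstant rational function on $\Gamma$ takes distinct values at these solutions.*

*(iii) For $n\ge2$, the Galois closure of $\mathbb C(\mathcal I)$ over $\mathbb C(g,H)$ has the full symmetric group $\mathfrak S_D$ as its Galois group.*

*Proof.* For $s\ne0$ the map $H\mapsto Hs$ on symmetric matrices is onto. We use this in each part.

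(i) The points of $\Gamma$ at infinity form a variety of dimension $n-1$. Such a point $(s:\eta)$ can satisfy $Hs+\eta=0$ only if $s\neq0$, and this imposes $n$ independent conditions on $H$. For generic $H$, the center of the projection $(s,\eta)\mapsto Hs+\eta$ therefore misses the projective closure of $\Gamma$. This projection is then finite of degree $D$.

(ii) Distinct solutions have $s\ne s'$. The triples consisting of data and two such solutions form an affine bundle over an open subset of $\Gamma\times\Gamma$. This bundle is irreducible and has the dimension of the data space. The triples at which the function takes equal values lie in a proper closed subset, which does not dominate the data space.

(iii) Let $\theta\in\mathbb C^b$ collect the coefficients of the first $n-1$ equations in (4), and let $\mathcal C_\theta\subset\Gamma$ be their solution set. For generic $\theta$ it is a curve. Consider triples consisting of $\theta$ and two points of $\mathcal C_\theta$. Those with $s\ne s'$ form an affine bundle over an open subset of $\Gamma\times\Gamma$, which is irreducible of dimension $b+2$.

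If $s=s'$, the two points differ at most in $\eta_n$. As $\Gamma$ is generically finite over the $s$-space, such pairs of points have dimension at most $n$, and the corresponding triples have dimension at most $b+1$. It follows that the generic $\mathcal C_\theta$ is irreducible. Otherwise, pairs on the same component and pairs on different components would give two components of dimension $b+2$.

Map $\mathcal C_\theta$ to the plane by $(s_n,\ \eta_n+\sum_{j<n}H_{nj}s_j)$. As $g_n$ and $H_{nn}$ vary, the last equation of (4) describes a general line. By (i) and (ii), the solutions correspond bijectively to the intersections of this line with an irreducible plane curve of degree $D$. Their monodromy group is $\mathfrak S_D$ by the uniform position theorem [3, Chapter III]. This group is contained in the monodromy group of the whole family, which equals the Galois group [15]. ∎

Nondegenerate critical points persist under perturbation of the data. For a polynomial $f$, part (i) therefore bounds by $D(f)$ the number of nondegenerate complex critical points of $f$ plus any quadratic.

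### 3.2 The Least Order

**Proposition 3.3.** *Let $R$ be admissible on $\mathbb R^n$, $n\ge2$, and let $D=D(R)$. Then $N(R)=D$.*

*Moreover, suppose $D\ge5$. Consider a finite computation tree that uses real constants, arithmetic, comparisons and complete eigenvalue computations for regular real pencils. If its list of outputs contains a global minimizer of (1) for almost all data, then it uses a pencil of order at least $D$.*

*Proof.* Suppose first that $D<\infty$. By Lemma 3.2, $s_n$ generates the function field of $\mathcal I$ over that of the data. Its minimal polynomial has degree $D$, and $s$ is a polynomial in $s_n$ with coefficients in $\mathbb R(g,H)$. A global minimizer exists, and it is a nonzero critical point unless $g=-\nabla R(0)$. The companion matrix of the minimal polynomial thus gives a formulation of order $D$.

For the lower bounds, fix $s_0\neq0$ and take $H=\tau I$ and $g=-\tau s_0-\nabla R(s_0)$. For large $\tau$, the point $s_0$ is the unique global minimizer, and the Hessian of the objective is positive definite there. Superquadratic growth and the implicit function theorem show that nearby data have a unique global minimizer $s_*(g,H)$, which is analytic. The map $(g,H)\mapsto(s_*,H)$ is a local diffeomorphism, so $\mathbb C(g,H,s_*)\cong\mathbb C(\mathcal I)$. This field has degree $D$ over $K_0=\mathbb C(g,H)$, and is transcendental over $K_0$ if $D=\infty$.

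All eigenvalues and candidates are semialgebraic functions of the data. On a smaller ball they are analytic and the computation path is constant. One candidate agrees with $s_*$ on a set of positive measure, hence on the whole ball. For Algorithm A1 this puts $s_*$ in $K_0(t)$ for one eigenvalue $t$, so $N\ge D$.

For a tree whose pencils all have order less than $D$, it puts $s_*$ in the last field of a tower $K_0\subset\dots\subset K_r$ with $[K_{i+1}:K_i]<D$. This is impossible if $D=\infty$. If $5\le D<\infty$, each step replaces the Galois group from Lemma 3.2 by a subgroup of index less than $D$. Such a subgroup of the symmetric or alternating group contains the alternating group. The group over $K_r$ is therefore still transitive and cannot fix $s_*$. ∎

## 4 Constructing Quadratic Forms from Small Pencils

Call $(v_1,\dots,v_j)$ *free* at $s\ne0$ if the linear functionals $T_s[v_a,v_b,\cdot]$, $a\le b$, are linearly independent on $V$. Let $m(R)$ be the supremum of the lengths of free tuples over all $s\neq0$. We show that long free tuples force large pencils, and that their absence produces the quadratics.

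### 4.1 Free Tuples Force Large Pencils

**Lemma 4.1.** *If there is a free tuple of length $j\geq1$, then $D(R|_L)\ge2^j$ for some subspace $L$ of dimension at most $j+1$.*

*Proof.* Consider the map that sends a tuple to the cubic form $T_s[v(x),v(x),v(x)]$. Its derivative in the direction $(u_1,\dots,u_j)$ is

$$3\sum_ax_a\,T_s[v(x),v(x),u_a].$$

At a free tuple, $u\mapsto T_s[v(x),v(x),u]$ maps onto all quadratic forms in $x$. The derivative is therefore onto, already on a finite-dimensional space of directions, and the image of the map contains an open set of cubic forms.

Choose a tuple whose cubic form $C$ is nonsingular, meaning that $\nabla C$ has no nonzero complex zero. Its vectors are necessarily independent. For generic $g$, the system $\nabla C(x)=-g$ has $2^j$ nondegenerate solutions by Bézout's theorem, so $D(C)\ge2^j$. Now apply Lemma 3.1(iv) on a subspace containing $s$ and the tuple. ∎

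### 4.2 Derivatives Along a Fixed Affine Subspace

For $s_0\ne0$ and $w_1,\dots,w_m\in V$, put $z(x)=s_0+\sum_ax_aw_a$. Let $\mathcal Q$ be the span of the quadratics

$$s\mapsto dR(z(x))[s-s_0],\qquad s\mapsto d^2R(z(x))[s-s_0,s-s_0], \tag{5}$$

where $x$ ranges over a small ball around $0\in\mathbb R^m$.

**Lemma 4.2.** *If $\dim V=\infty$ and $N_R(4)<\infty$, then $\dim\mathcal Q<\infty$. If $R$ is a polynomial of degree at most $d$, then $\dim\mathcal Q\le2(m+1)^{d-1}$.*

*Proof.* For a polynomial, $\mathcal Q$ is spanned by the coefficients of (5) with respect to $x$. This gives the second claim.

Let $\nu=N_R(4)$. Given $u,u'\in V$ and a line through $s_0$, take a four-dimensional subspace containing them. By (3), the function $h=\partial_uR$ satisfies an irreducible relation $P(s,h)=0$ of degree at most $\nu$ on this subspace. Differentiation gives

$$P_h\,\partial_{u'}h+\partial_{u'}P=0.$$

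We eliminate $h$ by a resultant, which is nonzero because $P$ does not divide $P_h$. The result is a relation of degree at most $\nu^2$ between $s$ and $\partial_{u'}\partial_uR$.

By the restriction rule, both derivatives satisfy relations of degree at most $\nu^2$ on the line. A nonzero analytic function $\varphi(t)$ with such a relation $\tilde P(t,\varphi)=0$ vanishes at $0$ to order at most $\nu^2$. Indeed, after cancelling powers of the second variable we have $\tilde P(t,0)\not\equiv0$, and $\varphi$ divides this polynomial as an analytic germ.

Consequently each of the functions

$$x\mapsto dR(z(x))[u],\qquad \mathcal B(u,u'):\ x\mapsto d^2R(z(x))[u,u']$$

is zero if its Taylor polynomial of degree $\nu^2$ at $0$ is zero. Put $E=\binom{m+\nu^2}{m}$. The functions of the first kind form a space of dimension at most $E$, and each linear map $\mathcal B(u,\cdot)$ has rank at most $E$.

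Choose $u_0$ for which this rank is maximal. If $\mathcal B(u_0,u')=0$, then $\mathcal B(u,u')$ lies in the image of $\mathcal B(u_0,\cdot)$ for every $u$. Otherwise $\mathcal B(u_0+\varepsilon u,\cdot)$ would have larger rank for small $\varepsilon\ne0$. Modulo this image, the symmetric map $\mathcal B$ thus factors through a quotient of $V$ of dimension at most $E$. Its values therefore span a space of dimension at most $E+E^2$. Expanding (5) in bases of these two function spaces shows that $\dim\mathcal Q<\infty$. ∎

### 4.3 Recovering the Regularizer

**Proposition 4.3.** *Let $m=m(R)<\infty$. Suppose that $R$ is a polynomial, or that $\dim V=\infty$ and $N_R(4)<\infty$. For suitable $s_0,w_1,\dots,w_m$, the regularizer is a function of at most $\dim\mathcal Q$ quadratics from $\mathcal Q$.*

*Proof.* For $s\ne0$ and a tuple $(w_1,\dots,w_m,v)$ consider the functionals

$$T_s[w_a,w_b,\cdot],\qquad T_s[w_a,v,\cdot] \tag{6}$$

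together with $T_s[v,v,\cdot]$. Let $r$ be the largest possible dimension of the span of all of them.

We claim that the functionals (6) alone can attain rank $r$. Take a point and a tuple attaining $r$. The tuple has length $m+1$ and is not free, so its functionals satisfy a relation with a nonzero symmetric coefficient matrix. An invertible linear change of the tuple preserves their span and transforms this matrix by congruence. We can thus make the coefficient of $T_s[v,v,\cdot]$ nonzero, which proves the claim.

Fix $s_0,w_1,\dots,w_m,v_0$ for which (6) has rank $r$, and let $L$ be any finite-dimensional subspace containing these vectors, with $\dim L\geq2$. For generic $v\in L$, the rank of (6) at $s_0$ is still $r$. The same $r$ functionals stay independent at nearby points $s\in L$. By the maximality of $r$, their span contains $T_s[v,v,\cdot]$, with coefficients that are analytic in $s$ by Cramer's rule. Hence for every $u\in V$ the function

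$$h(x,t)=dR(z(x)+tv)[u]$$

satisfies, near the origin, an equation with analytic coefficients of the form

$$h_{tt}=\sum_a\varphi_a\,h_{tx_a}+\sum_{a,b}\varphi_{ab}\,h_{x_ax_b}. \tag{7}$$

Suppose $h(x,0)=h_t(x,0)=0$ for all small $x$. If $h$ is divisible by $t^j$ with $j\ge2$, then (7) shows that $h_{tt}$ is divisible by $t^{j-1}$, so $h$ is divisible by $t^{j+1}$. By induction, $h=0$.

For small $t\ne0$, the differentials of (5) at $s_0+tv$ are $dR(z(x))$ and $2t\,d^2R(z(x))[v,\cdot]$. We have just shown that every $u$ annihilated by them is annihilated by $dR(s_0+tv)$. Since $\mathcal Q$ is finite-dimensional by Lemma 4.2,

$$dR(s_0+tv)\in\{dq(s_0+tv):q\in\mathcal Q\}. \tag{8}$$

Let $e$ be the largest dimension of $\{dq(s):q\in\mathcal Q\}$ over $s\in V$. Choose $q_1,\dots,q_e\in\mathcal Q$ with independent differentials at some point. By (8), the form $dR\wedge dq_1\wedge\dots\wedge dq_e$ vanishes along segments through $s_0$ in a dense set of directions of $L$. By analyticity it vanishes on the connected set $L\setminus\{0\}$. As $L$ can contain any given point, the claim follows. ∎

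## 5 Constructing Pencils from Quadratic Forms

Let $\dim V=\infty$. By Lemma 3.1 and Proposition 3.3, $N_R(n)$ is nondecreasing. If it is infinite for some $n$, case (a) of Theorem 2.1 holds. If $m(R)=\infty$, case (a) holds by Lemma 4.1. Otherwise all gradients are algebraic and Proposition 4.3 gives case (b). It remains to determine the growth in case (b), which we assume throughout this section.

### 5.1 Normal Form

**Lemma 5.1.** *Let $G_1,\dots,G_r$ be symmetric bilinear forms of which no nontrivial combination has finite rank, and let $V'\subset V$ have finite codimension. There are $v_1,v_2,\ldots\in V'$, pairwise orthogonal for every $G_i$, such that the vectors $a_j=(G_i(v_j,v_j))_{i\le r}$ split into consecutive groups of $r$, each a basis of $\mathbb R^r$.*

*Proof.* The vectors of $V'$ orthogonal to those already chosen form a subspace $V''$ of finite codimension. The values $(G_i(v,v))_i$, $v\in V''$, span $\mathbb R^r$, since a combination vanishing on $V''$ has finite rank. We can therefore choose the next value outside the span of the current incomplete group. ∎

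Among the homogeneous quadratic parts of the given quadratics and their combinations, those of finite rank form a subspace. Let $q_1,\dots,q_p$ be a basis of a complement. The forms of finite rank and the linear parts are polynomials in finitely many independent linear forms $\ell_1,\dots,\ell_c$.

Apply Lemma 5.1 to the $q_i$ in the common kernel of the $\ell_j$. At the sum of one group of vectors, the differentials of $q=(q_1,\dots,q_p,\ell_1,\dots,\ell_c)$ are independent. Hence $R$ is a function of $q$. This is the normal form, and we put $e=p+c$.

Fix a finite-dimensional $L_0$ and a nonzero $s_0\in L_0$ at which $q|_{L_0}$ is a submersion. Then $R=F\circ q$ near $s_0$ on every finite-dimensional $L\supset L_0$, with the same germ $F$. Write $q_i=\frac12s^TQ_is$ and $\ell_j=b_j^Ts$ on $L$. We have

$$\nabla R(s)=\sum_{i=1}^p\lambda_iQ_is+\sum_{j=1}^c\mu_jb_j,\qquad(\lambda,\mu)=\nabla F(q(s)). \tag{9}$$

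By Cramer's rule, $\lambda$ and $\mu$ are rational functions of $(s,\nabla R(s))$, so they are algebraic. Restricting to an $e$-dimensional affine subspace on which $q$ is locally invertible shows that $\nabla F$ is algebraic.

Let $X$ be the Zariski closure of the graph of $\nabla F$, with coordinates $(y,\lambda,\mu)$. It is irreducible of dimension $e$, and the closure $\Lambda$ of its projection to $\lambda$ has dimension $k$. Neither depends on $L$.

If $k=0$, then $\lambda$ is constant. Then $R$ is a quadratic on each line through $s_0$ that misses $0$ and has its direction in the kernel of all $\ell_j$. This contradicts superquadratic growth, so $k\ge1$.

### 5.2 The Exponent Equals the Number of Multipliers

**Upper bound.** By Lemma 3.1(ii) we may replace $L$ by $L+L_0$, which adds a bounded number of dimensions. So let $L\supset L_0$ have dimension $n$. Equation (9) defines a dominant rational map $\Gamma\dashrightarrow X$. Put $M(\lambda)=H+\sum_i\lambda_iQ_i$. Since $H$ is a free coordinate on $\mathcal I$, the matrix $M$ is nonsingular at all solutions for generic data. Thus each solution satisfies

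$$s=-M(\lambda)^{-1}\Big(g+\sum_j\mu_jb_j\Big),\qquad y=q(s),\qquad(y,\lambda,\mu)\in X. \tag{10}$$

Substituting $s$ gives a system of equations on $X$, and distinct solutions give distinct points of it.

These points are isolated. To see this, let $X^\circ\subset X$ be the part lying over a Zariski open set of values $y$ with finite fibers. The solutions for generic data map into $X^\circ$. The variety of all $(s,y,\lambda,\mu)$ with $y=q(s)$ and $(y,\lambda,\mu)\in X^\circ$ has dimension at most $n$. A point of it, together with $H$, determines $g$. For generic data, (10) therefore has only finitely many points in $X^\circ$.

After multiplication by $\det M(\lambda)^2$, the equations have degree at most $2n$ in $\lambda$ and at most $2$ in $(y,\mu)$. Embed the closure of $X$ in $\mathbb P^p\times\mathbb P^{e+c}$ by the monomials of bidegree $(2n,2)$. The equations become linear, so

$$D(R|_L)\le\sum_{j=0}^e\binom ej(2n)^j\,2^{e-j}\,\delta_j .$$

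Here $\delta_j$ counts the intersections of this closure with $j$ generic hyperplanes from the first factor and $e-j$ from the second. These numbers do not depend on $L$, and $\delta_j=0$ for $j>\dim\Lambda=k$. Hence $N_R(n)=O(n^k)$.

**Lower bound.** Move $s_0$ slightly so that $d\lambda(s_0)$ has rank $k$. Choose $u_1,\dots,u_k$ with independent images under $d\lambda(s_0)$. For $v\in V':=\ker dq(s_0)$, the chain rule gives

$$T_{s_0}[v,v,v]=0,\qquad T_{s_0}[u_a,v,v]=\sum_id\lambda_i(s_0)[u_a]\;v^TQ_iv=:G_a(v,v).$$

Apply Lemma 5.1 to $G_1,\dots,G_k$ and take $r$ groups, with vectors $v_j$ and values $a_j\in\mathbb R^k$. The $u_a$ are independent modulo $V'$, and the $v_j$ are independent by orthogonality. Evaluate the cubic form of $T_{s_0}$ at $\varepsilon\sum_a\xi_au_a+\sum_jx_jv_j$, divide by $3\varepsilon$, and let $\varepsilon\to0$. Lemma 3.1 gives

$$N_R(1+k+kr)\ge D(C),\qquad C(\xi,x)=\sum_{j=1}^{kr}(a_j^T\xi)\,x_j^2 .$$

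Add $\sum_jh_jx_j^2-b^T\xi$ with generic $h$ and $b$. The critical equations are

$$\sum_jx_j^2\,a_j=b,\qquad(a_j^T\xi+h_j)\,x_j=0\quad\text{for all }j.$$

Every index set $J$ for which $(a_j)_{j\in J}$ is a basis gives a complex critical point with $x_j\ne0$ exactly for $j\in J$. It is nondegenerate. Indeed, its Hessian consists of a diagonal block with nonzero entries $2(a_j^T\xi+h_j)$, $j\notin J$, and a block $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$ with $Y=(2x_ja_j)_{j\in J}$ invertible.

Each of the $r$ groups contains a vector outside any given proper subspace of $\mathbb R^k$. There are thus at least $r^k/k!$ such sets $J$. Hence $N_R(n)=\Omega(n^k)$. Polynomial growth excludes case (a), and Theorem 2.1 is proved. ∎

### 5.3 A Block Pencil for One Multiplier

We now prove Theorem 2.2. Let $k=1$, so that $\Lambda$ is an irreducible curve. We first derive a scalar equation on $\Lambda$ and then linearize it.

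**The scalar equation.** Put $b_0=g$, $\mu_0=1$ and $x_\alpha=M(\lambda)^{-1}b_\alpha$ for $0\le\alpha\le c$. Define symmetric matrices

$$\tau^0_{\alpha\beta}=b_\alpha^Tx_\beta,\qquad\tau^i_{\alpha\beta}=x_\alpha^TQ_ix_\beta\quad(1\le i\le p).$$

The condition $y=q(s)$ in (10) becomes

$$y_i=\tfrac12\sum_{\alpha,\beta}\mu_\alpha\mu_\beta\,\tau^i_{\alpha\beta},\qquad y_{p+j}=-\sum_\alpha\mu_\alpha\,\tau^0_{j\alpha}. \tag{11}$$

Regard $\tau$ as a free variable in the space $\mathcal T$ of such tuples of symmetric matrices. The $e$ equations (11) can be solved for the entries $\tau^i_{00}$ and $\tau^0_{j0}$. They therefore define a subvariety of $X\times\mathcal T$ of dimension $\dim\mathcal T$, whose projection is not dense in $\Lambda\times\mathcal T$. Let $\Psi(\lambda,\tau)$ be a real polynomial that vanishes on this projection but not on all of $\Lambda\times\mathcal T$. It does not depend on $L$.

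**The equation is nontrivial.** We show that, for fixed $\lambda$, the map $(g,H)\mapsto\tau$ is dominant. Apply Lemma 5.1 to the $Q_i$ in the common kernel of the $\ell_j$. Take $c+1$ groups, with sums $\bar x_0,\dots,\bar x_c$, and one further vector. Let $L_1$ contain $L_0$ and all these vectors.

On $L\supset L_1$, choose $g$ vanishing on the groups but not on the further vector. Evaluating on these vectors shows that all $b_\alpha$ and $Q_i\bar x_\alpha$ are linearly independent. Hence

$$(x_\alpha)\mapsto\big((b_\alpha^Tx_\beta),(x_\alpha^TQ_ix_\beta)_{i}\big)$$

is a submersion at $(\bar x_\alpha)$, with the first component ranging over all square matrices. That component is zero at $(\bar x_\alpha)$, so the image contains an open subset of $\mathcal T$. Whenever $(b_\alpha^Tx_\beta)$ is symmetric, some symmetric $G$ satisfies $Gb_\alpha=x_\alpha$ for all $\alpha$. The matrices $G=M(\lambda)^{-1}$ are dense among the symmetric ones, which proves dominance. Thus $\Psi(\lambda,\tau(\lambda,g,H))$ is a nonzero rational function of $\lambda\in\Lambda$ and the data.

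**Passing to one variable.** Let $t$ be a coordinate $\lambda_i$ that is nonconstant on $\Lambda$, and let $\kappa=[\mathbb R(\Lambda):\mathbb R(t)]$. Let $C_i(t)\in\mathbb R(t)^{\kappa\times\kappa}$ represent multiplication by $\lambda_i$. For all but finitely many $t$, these matrices are simultaneously diagonalizable, and their joint eigenvalues are the points of $\Lambda$ above $t$.

In the formula for $\Psi(\lambda,\tau(\lambda,g,H))$ make the replacements

$$\lambda_i\to C_i(t),\quad M\to I_\kappa\otimes H+\sum_iC_i(t)\otimes Q_i,\quad b_\alpha\to I_\kappa\otimes b_\alpha,\quad Q_i\to I_\kappa\otimes Q_i .$$

The result is a $\kappa\times\kappa$ matrix $\mathcal G(t,g,H)$. Its determinant is the product of the values of $\Psi$ at the points above $t$, so it is not identically zero. For generic data it is defined, and vanishes, at the value of $t$ belonging to each solution.

**Linearization.** The matrix $\mathcal G$ is obtained from block matrices of the type in Theorem 2.2 by a fixed sequence of sums, products and inversions. The standard realization of rational expressions, see for example [16], writes it as $U\mathcal L^{-1}W$. Here $U$ and $W$ are constant, and $\mathcal L$ is again of this type and is invertible wherever the expression is defined. For a single matrix $Y$, a sum, a product and an inverse, one takes as the new $\mathcal L$, respectively,

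$$\begin{pmatrix}I&-Y\\0&I\end{pmatrix},\quad\begin{pmatrix}\mathcal L_1&0\\0&\mathcal L_2\end{pmatrix},\quad\begin{pmatrix}\mathcal L_1&-W_1U_2\\0&\mathcal L_2\end{pmatrix},\quad\begin{pmatrix}\mathcal L_1&W_1\\U_1&0\end{pmatrix}.$$

The pencil

$$A(g,H)-tB:=\begin{pmatrix}\mathcal L&W\\U&0\end{pmatrix}$$

has determinant $\pm\det\mathcal L\,\det\mathcal G\not\equiv0$. For almost all data, the real value of $t$ at the global minimizer is one of its eigenvalues. By Lemma 3.2(ii), $t$ generates the function field of $\mathcal I$ over that of the data, so the minimizer is a rational function of $(g,H,t)$. ∎

## 6 Polynomial Regularizers

Let $R=R_n$ be as in Theorem 2.3, of degree at most $d$, and let $m=m(R)$. We compare each of (i), (ii) and (iii) with the condition $m=(\log n)^{O(1)}$.

### 6.1 Few Quadratics Give Small Pencils and Fast Algorithms

Suppose $R$ is a function of $e$ quadratics with gradients $Q_is+b_i$. Where a fixed maximal minor of their Jacobian is nonzero, we have $\nabla R=\sum_i\lambda_i(s)(Q_is+b_i)$ with rational functions $\lambda_i$. As in Section 5.2, every solution for generic data lies in this set and has the form

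$$s(\lambda)=-\Big(H+\sum_i\lambda_iQ_i\Big)^{-1}\Big(g+\sum_i\lambda_ib_i\Big). \tag{12}$$

Substitute (12) into $g+Hs+\nabla R(s)=0$ and clear denominators. This gives equations of degree at most $nd$ in $e$ unknowns. Each solution gives an isolated zero, since $s$ determines $\lambda$ where the minor is nonzero. Bézout's inequality and Lemma 4.1 give

$$2^m\le N(R)\le(nd)^e .$$

By Proposition 4.3 and Lemma 4.2 we can take $e\le2(m+1)^{d-1}$. Hence (i), (ii) and $m=(\log n)^{O(1)}$ are equivalent.

We next show that they imply (iii). The choice of $s_0,w_1,\dots,w_m,v_0$ in Proposition 4.3 only requires that a nonzero polynomial of degree $O(nd)$ does not vanish. These vectors can thus be taken integral with entries $O(nd)$. Choosing the $q_i$ among the coefficients of (5) gives quadratics with $n^{O(1)}$ bits, which we build into the circuit.

A global minimizer of (2) satisfies

$$g+Hs+\nabla R(s)+\lambda_0s=0,\qquad\lambda_0=0\ \text{ or }\ \|s\|_2^2=\Delta^2 .$$

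In each of the two cases, the data $(g,H,\Delta^2)$ are polynomial functions of $H$, $s$ and one scalar. The number of these parameters equals the number of data. The parameters for which the minor vanishes, or $H+\lambda_0I+\sum_i\lambda_i(s)Q_i$ is singular, lie in a hypersurface of degree $n^{O(1)}$. By Bézout's inequality, their image lies in a hypersurface of the data space of degree $2^{n^{O(1)}}$.

Perturb the data at random on a sufficiently fine grid. By the Schwartz–Zippel lemma, $(n+\beta)^{O(1)}$ bits suffice to avoid this hypersurface with probability at least $3/4$, while changing the optimal value by less than $2^{-\beta-1}$. The minimizer then has the form (12) with $H$ replaced by $H+\lambda_0I$.

It remains to minimize a rational function of degree $O(nd)$ in $e+1$ variables, subject to nonsingularity and the ball constraint. Feasibility of a bounded number of polynomial conditions of this degree is decidable in time $(nd)^{O(e+1)}$ times a polynomial in the bit size [6, Chapter 13]. Bisection gives the optimal value. Finally, take the median of polynomially many independent runs and fix random bits that work for all inputs of the given length. This gives the circuits in (iii).

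### 6.2 Long Free Tuples Give Hard Instances

The next lemma is an elementary quantitative case of Birch's theorem [8].

**Lemma 6.1.** *A real symmetric trilinear form $T$ on a space of dimension at least $6j^4$ vanishes on a subspace of dimension $j$.*

*Proof.* Choose independent subspaces $B_1,\dots,B_j$ of dimension $j+1$ such that $T[x,x',x'']=0$ for $x,x'\in B_1+\dots+B_{i-1}$ and $x''\in B_i$. Each step imposes at most $j^2(j+1)^2$ linear conditions. The choice is possible because $j^2(j+1)^2+j(j+1)\le6j^4$.

For $i=j,\dots,1$, choose $0\ne v_i\in B_i$ with $T[v_i,v_a,v_a]=0$ for $a>i$ and $T[v_i,v_i,v_i]=0$. The linear conditions leave at least a plane, on which a real cubic form has a nontrivial zero. All values $T[v_a,v_b,v_c]$ now vanish. ∎

Suppose $m\ge12j^4+2$. We reduce the minimization of a cubic form $C$ in $j$ variables over the unit ball to (2), assuming its coefficients are $0$ or $1$. Below, $O^*(\cdot)$ hides a factor $2^{n^{O(1)}}$ that depends neither on $C$ nor on $\varepsilon$.

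Choose a free tuple of length $m$ at a point $s_0\ne0$, all with integer entries $O(nd)$, and write $T=T_{s_0}$. Split the tuple into two halves. Their spaces of functionals $T[w,w',\cdot]$ intersect only in zero, so one of them does not contain the functional $s_0^T$. Let $W$ be the span of that half. Every quadratic form $P$ on $W$ then equals $w\mapsto T[w,w,u]$ for some $u\perp s_0$. Cramer's rule gives $\|u\|_2=O^*(\|P\|)$.

By Lemma 6.1 there are orthonormal $v_1,\dots,v_j\in W\cap s_0^\perp$ on whose span $T$ vanishes. Write $C=\sum_ax_aP_a(x)$ and choose $u_a\perp s_0$ with $3T[v(x),v(x),u_a]=P_a(x)$. The $u_a$ can be taken as sums of fixed vectors, one for each quadratic monomial.

Let $\varepsilon=2^{-n^\alpha}$ for a large integer constant $\alpha$. Build rational approximations of these fixed vectors and of the $v_a$, within $s_0^\perp$, into the circuit. From $C$ the circuit then computes a rational matrix $Y$ with $s_0^TY=0$ and columns $v_a+\varepsilon u_a+O^*(\varepsilon^2)$. For $\|x\|_2\le2$,

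$$T[Yx,Yx,Yx]=\varepsilon C(x)+O^*(\varepsilon^2),\qquad Y^TY=I+O^*(\varepsilon).$$

Let $R^{(2)}$ be the Taylor polynomial of degree two of $R$ at $s_0$. Choose $(g,H)$ so that the objective of (2), up to a known constant, is

$$R(s)-R^{(2)}(s)+\varepsilon^{-30}\operatorname{dist}(s,\ s_0+\operatorname{range}Y)^2 ,$$

and set $\Delta^2=\|s_0\|_2^2+\varepsilon^4$. These data have $n^{O(1)}$ bits.

On the affine subspace $s_0+\operatorname{range}Y$ the constraint is $\|s-s_0\|_2\le\varepsilon^2$. By Taylor's formula, the minimum there is

$$\frac{\varepsilon^7}{6}\Big(\min_{\|x\|_2\le1}C(x)+O^*(\varepsilon)\Big). \tag{13}$$

The objective is zero at $s_0$, and $R-R^{(2)}=O^*(1)$ on the ball. Any minimizer is therefore within $O^*(\varepsilon^{15})$ of the affine subspace. Its projection $s'$ satisfies $\|s'-s_0\|_2^2\le\varepsilon^4+O^*(\varepsilon^{15})$, and projecting changes $R-R^{(2)}$ by $O^*(\varepsilon^{15})$. So (13) also describes the minimum over the whole ball.

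For a graph on $v$ vertices with edge set $\mathcal E$ and clique number $\omega$, Nesterov [19] showed that

$$\min_{\|(x,y)\|_2\le1}\ \sum_{\{a,b\}\in\mathcal E}y_{ab}\,x_ax_b=-\sqrt{\tfrac2{27}\Big(1-\tfrac1\omega\Big)} .$$

This form has at most $v^2$ variables, and the values for different $\omega$ differ by $\Omega(v^{-2})$. If $\alpha$ is large enough, (iii) therefore yields circuits of size $2^{(\log n)^{O(1)}}$ for the clique number whenever $12v^8+2\le m$. Under (E) this forces $m=(\log n)^{O(1)}$, which completes the proof of Theorem 2.3. ∎

## 7 Conclusion

Starting from the reduction in [18], we have classified the admissible regularizers by the order of their eigenvalue formulations. On the worst subspaces of an infinite-dimensional space, this order is either at least exponential or grows like an integer power of the dimension. Polynomial order occurs only for functions of finitely many quadratics, and linear order occurs exactly when such a function has an algebraic gradient and one multiplier.

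The classification concerns exact formulations for almost all data. It does not assert that the relevant eigenvalue is the rightmost one, as it is for cubic regularization. The hardness part of Theorem 2.3 is conditional on (E), requires high accuracy and uses the trust region in (2). We leave open whether the trust region can be removed.
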